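# A short proof of strong convergence of the inertial Halpern-type Tseng method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Ogwo, Zinsou, Abass and Oyewole for finitely many monotone inclusions with relatively nonexpansive fixed point constraints. The setting is a reflexive Banach space with the Bregman distance of a strongly convex function. The single-valued operators are Lipschitz continuous, and the inertial terms are small relative to the Halpern parameters. One identity handles every step of the algorithm, and one compactness argument reduces convergence to a scalar recursion. No preliminary bound on the iterates and no lemma of Maingé or Saejung–Yotkaew type is needed. The gradient is assumed uniformly continuous on bounded sets, but need not be weakly sequentially continuous.

## 1 Introduction

Consider a real reflexive Banach space $\mathcal X$ with dual $\mathcal X^*$. For $i=1,\dots,m$, let $N_i:\mathcal X\to\mathcal X^*$ be monotone and Lipschitz continuous, let $M_i:\mathcal X\to2^{\mathcal X^*}$ be maximal monotone, and let $T_i:\mathcal X\to\mathcal X$ be relatively nonexpansive with fixed point set $F(T_i)$. We seek a point of
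$$\Gamma=\bigcap_{i=1}^m\Big(F(T_i)\cap(N_i+M_i)^{-1}0\Big).\tag{1}$$

Two classical Hilbert space methods address the two parts of this problem. Halpern [5] obtained strong convergence to a fixed point of a nonexpansive mapping with the iteration
$$x_{k+1}=\alpha_kx_0+(1-\alpha_k)Tx_k.$$
Tseng [14] obtained weak convergence to a zero of $N+M$ with the iteration
$$y_k=(I+\lambda_kM)^{-1}(x_k-\lambda_kNx_k),\qquad x_{k+1}=y_k-\lambda_k(Ny_k-Nx_k).$$
Banach space versions of Tseng's method are due to Shehu [11], Sunthrayuth et al. [13] and Abass et al. [1].

Ogwo et al. [8] combined the two methods with inertia and a self-adaptive step size. Their main result [8, Theorem 4.7] states that the iterates converge strongly to the Bregman projection of $x_0$ onto $\Gamma$. Their argument, the only one we know for this theorem, first bounds the iterates. It then applies the lemma of Saejung and Yotkaew [10], through a chain of limits along subsequences. Two points in it need further justification. The boundedness step uses a lemma for summable errors, although the errors are only $o(\alpha_k)$, and the last step leaves the inertial increment divided by $\alpha_k$ unestimated.

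Proofs in simpler settings follow the same plan. Khatibzadeh and Mohebbi [6, Theorem 2.3] use boundedness and [10] for a method without inertia. Shehu et al. [12] use boundedness and Maingé's two-case argument [7] for an inertial method in $\mathbb R^n$.

Our proof dispenses with both stages. The inertial, averaging and Halpern steps are affine combinations of gradients, so one exact identity describes all three. The resulting recursion has an error term that is automatically bounded above. If this term stayed above a positive constant along a subsequence, the corresponding iterates would cluster weakly at a solution closer to $x_0$ than the closest one. A scalar lemma then finishes the proof.

Several ingredients are borrowed. Lemma 4.1 is the Bregman form of Tseng's estimate, as in [8]. Comparing distances to the anchor, instead of using the variational inequality of the projection, is done in [6]. Moving the residual divided by $\alpha_k$ into the error term is a device we recall from Hilbert space work on Halpern-type methods, although we cannot identify its first use. Lemma 2.2 adapts a contraction argument of Brézis [4]. Lemma 2.3 combines Xu's recursion [15] with the idea of Alvarez and Attouch [2] of tracking positive increments. All of these are proved below.

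Section 2 contains the tools, Sect. 3 the method and Sect. 4 the proof. Section 5 treats variational inequalities. Section 6, which is not needed for the proof, settles an ambiguity in the inertial rule of [8], and Sect. 7 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. Throughout, $g:\mathcal X\to\mathbb R$ is Gâteaux differentiable and $\eta$-strongly convex, with $\eta>0$. This means that its Bregman distance $P=P_g$ satisfies
$$P(x,y):=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle\ge\frac\eta2\|x-y\|^2.\tag{2}$$
In particular, $P(\cdot,y)$ is coercive and weakly lower semicontinuous. Moreover,
$$\eta\|x-y\|^2\le P(x,y)+P(y,x)=\langle x-y,\nabla g(x)-\nabla g(y)\rangle\le\frac1\eta\|\nabla g(x)-\nabla g(y)\|^2,\tag{3}$$
where the last inequality follows from the first.

The method is well defined because of a classical fact: in a reflexive space, the sum of a maximal monotone operator and an everywhere defined, hemicontinuous, strongly monotone operator is surjective [3, Chapter 2]. Thus, for $M$ maximal monotone and $\lambda>0$, the mapping $(\nabla g+\lambda M)^{-1}$ is defined on all of $\mathcal X^*$. By (3), it is single-valued and $1/\eta$-Lipschitz. For $M=0$ it is $\nabla g^*$, the gradient of the conjugate of $g$.

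Our main tool is the identity
$$P(p,v)-P(q,v)=g(p)-g(q)+\langle q-p,\nabla g(v)\rangle,\tag{4}$$
whose right side is affine in $\nabla g(v)$. Hence, if $\nabla g(v)=\sum_jt_j\nabla g(v_j)$ for real numbers $t_j$ of any sign with $\sum_jt_j=1$, then
$$P(p,v)=P(q,v)+\sum_jt_j\big[P(p,v_j)-P(q,v_j)\big]\qquad\text{for all }p,q\in\mathcal X.\tag{5}$$

**Definition 2.1** A mapping $T:\mathcal X\to\mathcal X$ with $F(T)\ne\emptyset$ is *relatively nonexpansive* if

(i) $P(p,Tx)\le P(p,x)$ for all $p\in F(T)$ and $x\in\mathcal X$;

(ii) $z_j\rightharpoonup q$ and $\|z_j-Tz_j\|\to0$ imply $q\in F(T)$.

The inclusions have a property parallel to (ii).

**Lemma 2.2** *Let $N:\mathcal X\to\mathcal X^*$ be monotone and $L$-Lipschitz, and let $M$ be maximal monotone. If $y_j\rightharpoonup q$, $v_j\in(N+M)y_j$ and $\|v_j\|\to0$, then $0\in(N+M)q$.*

*Proof* Choose $\lambda>0$ with $\lambda L<\eta$. The contraction $y\mapsto(\nabla g+\lambda M)^{-1}(\nabla g(q)-\lambda Ny)$ has a fixed point $y$, and then $v:=(\nabla g(q)-\nabla g(y))/\lambda\in(N+M)y$. Passing to the limit in $\langle y-y_j,v-v_j\rangle\ge0$ and using (3), we get
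$$0\le\lambda\langle y-q,v\rangle\le-\eta\|y-q\|^2.$$
So $y=q$ and $v=0$. □

**Lemma 2.3** *Let $a_k\ge0$, $0\le\tau_k\le\tau<1$, $\alpha_k\in(0,1)$, $\sum_k\alpha_k=\infty$ and $\limsup_kb_k\le0$. If*
$$a_{k+1}\le(1-\alpha_k)\big[a_k+\tau_k(a_k-a_{k-1})\big]+\alpha_kb_k\tag{6}$$
*for all large $k$, then $a_k\to0$.*

*Proof* Put $E_k=a_k-\tau\min\{a_k,a_{k-1}\}$, so that $E_k\ge(1-\tau)a_k$. The bracket in (6) is at most $E_k+\tau a_k$. Given $\varepsilon>0$, there is therefore $K$ such that
$$a_{k+1}\le(1-\alpha_k)(E_k+\tau a_k)+\alpha_k\varepsilon\qquad(k\ge K).$$
Subtracting $\tau a_k$ shows that $a_{k+1}-\tau a_k\le(1-\alpha_k)E_k+\alpha_k\varepsilon$. Multiplying instead by $1-\tau$ gives the same bound for $(1-\tau)a_{k+1}$, because $(1-\tau)(E_k+\tau a_k)\le E_k$. The larger of these two quantities is $E_{k+1}$, so
$$E_{k+1}-\varepsilon\le(1-\alpha_k)(E_k-\varepsilon)\le\dots\le(E_K-\varepsilon)\prod_{j=K}^k(1-\alpha_j)\longrightarrow0.$$
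As $\varepsilon$ is arbitrary, $E_k\to0$, and hence $a_k\to0$. □

## 3 The method

**Assumption 3.1**

(A1) $g$ is as in Sect. 2, and $\nabla g$ is uniformly continuous on bounded sets.

(A2) Each $N_i:\mathcal X\to\mathcal X^*$ is monotone and Lipschitz continuous, each $M_i$ is maximal monotone, and each $T_i$ is relatively nonexpansive.

(A3) $\Gamma\ne\emptyset$.

(B1) $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.

(B2) $\beta_{k,i}\in(0,1)$, $\sum_{i=0}^m\beta_{k,i}=1$, and $\liminf_k\beta_{k,0}\beta_{k,i}>0$ for $i=1,\dots,m$.

(B3) The inertial parameters in Algorithm 3.2 are chosen so that
$$\tau_kP(x_k,x_{k-1})+\tau_k^2\|\nabla g(x_k)-\nabla g(x_{k-1})\|^2=o(\alpha_k).$$

**Algorithm 3.2** ([8]) Fix $x_0,x_1\in\mathcal X$, $\lambda_1>0$ and $\tau,\mu\in(0,1)$. For $k\ge1$, choose $\tau_k\in[0,\tau]$ and compute, for $i=1,\dots,m$,
$$\begin{aligned}
w_k&=\nabla g^*\big((1+\tau_k)\nabla g(x_k)-\tau_k\nabla g(x_{k-1})\big),\\
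y_{k,i}&=(\nabla g+\lambda_kM_i)^{-1}\big(\nabla g(w_k)-\lambda_kN_iw_k\big),\\
z_{k,i}&=\nabla g^*\big(\nabla g(y_{k,i})-\lambda_k(N_iy_{k,i}-N_iw_k)\big),\\
u_k&=\nabla g^*\Big(\beta_{k,0}\nabla g(w_k)+\sum_{i=1}^m\beta_{k,i}\nabla g(T_iz_{k,i})\Big),\\
x_{k+1}&=\nabla g^*\big(\alpha_k\nabla g(x_0)+(1-\alpha_k)\nabla g(u_k)\big).
\end{aligned}$$
With $\rho_{k,i}=P(z_{k,i},y_{k,i})+P(y_{k,i},w_k)$ and $s_{k,i}=\langle z_{k,i}-y_{k,i},N_iw_k-N_iy_{k,i}\rangle$, set
$$\lambda_{k+1}=\min\Big(\{\lambda_k\}\cup\{\mu\rho_{k,i}/s_{k,i}:s_{k,i}\ne0\}\Big).\tag{7}$$

**Remark 3.3** The hypotheses of [8, Theorem 4.7] imply Assumption 3.1. Only (A1) and (B3) need checking.

In [8], $g$ is bounded and uniformly Fréchet differentiable on bounded sets. The gradient of such a convex function is uniformly continuous on bounded sets [9, Proposition 2.1], which gives (A1).

For (B3), put $t_k=\|\nabla g(x_k)-\nabla g(x_{k-1})\|$. When $x_k\ne x_{k-1}$, the rule in [8] is
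$$\tau_k\le\min\Big\{\tau,\ \frac{\epsilon_k}{\delta_r(t_k)},\ \frac{\epsilon_k}{P(x_k,x_{k-1})}\Big\},\qquad\epsilon_k=o(\alpha_k).\tag{8}$$
Here $\delta_r$ is the gauge of uniform convexity of $g$ [8, Definition 2.8]:
$$\delta_r(t)=\inf\Big\{\frac{\theta g(x)+(1-\theta)g(y)-g(\theta x+(1-\theta)y)}{\theta(1-\theta)}:\ \|x\|,\|y\|\le r,\ \|x-y\|=t,\ 0<\theta<1\Big\}.$$
The numerator equals $\theta P(x,v)+(1-\theta)P(y,v)$ with $v=\theta x+(1-\theta)y$, so (2) gives $\delta_r(t)\ge\eta t^2/2$ for every $r$. Hence the left side of (B3) is at most $(1+2/\eta)\epsilon_k$. The denominator $\delta_r(t_k)$ is printed in [8] without parentheses. If it is read as a positive constant times $t_k$, then $\tau_kt_k=O(\epsilon_k)$, and (B3) again holds.

**Remark 3.4** Definition 2.1(i) is the standard condition and the one used in the proofs of [8], although the variables are interchanged in the definition printed there. We omit the stopping test $w_k=y_{k,i}$ of [8], which does not check the fixed point constraints. Every infinite sequence generated in [8] is also generated by Algorithm 3.2.

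## 4 Convergence analysis

Assumption 3.1 is in force throughout this section.

**Lemma 4.1** *The sequence $\{\lambda_k\}$ has a positive limit. Moreover,*
$$v_{k,i}:=\frac{\nabla g(w_k)-\nabla g(z_{k,i})}{\lambda_k}\in(N_i+M_i)y_{k,i},\tag{9}$$
*and for every $p\in\Gamma$,*
$$P(p,z_{k,i})\le P(p,w_k)-\Big(1-\frac{\mu\lambda_k}{\lambda_{k+1}}\Big)\rho_{k,i}.\tag{10}$$

*Proof* We drop the indices of $w,y,z,\rho,s$. Let $L>0$ be a common Lipschitz constant of the $N_i$, and suppose $\lambda_k>0$. The definition of $z$, together with (3) and (2), gives
$$\lambda_ks=P(y,z)+P(z,y)\ge0,\qquad s\le L\|z-y\|\,\|y-w\|\le L\rho/\eta.$$
So each quotient in (7) is at least $\mu\eta/L$. By induction, the nonincreasing sequence $\{\lambda_k\}$ is bounded below by $\min\{\lambda_1,\mu\eta/L\}$.

The definition of $y$ says that $\nabla g(w)-\lambda_kN_iw-\nabla g(y)\in\lambda_kM_iy$. Adding $\lambda_kN_iy$ gives (9). Since $0\in(N_i+M_i)p$, monotonicity yields $\langle y-p,\nabla g(z)\rangle\le\langle y-p,\nabla g(w)\rangle$. By (4) with $q=y$, this reads
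$$P(p,z)\le P(p,w)-P(y,w)+P(y,z)=P(p,w)-\rho+\lambda_ks.$$
Finally, $s\le\mu\rho/\lambda_{k+1}$ by (7). □

We measure all residuals of the $k$th iteration by one number,
$$d_k=\operatorname{diam}S_k,\qquad S_k=\{x_{k+1},u_k,w_k\}\cup\{y_{k,i},\,z_{k,i},\,T_iz_{k,i}:1\le i\le m\}.$$

**Lemma 4.2** *Let $p\in\Gamma$ and $a_k=P(p,x_k)$. There are $c>0$ and $e_k=o(\alpha_k)$ such that (6) holds for all large $k$ with*
$$b_k=P(p,x_0)-P(x_{k+1},x_0)-\frac{c\,d_k^2}{\alpha_k}+\frac{e_k}{\alpha_k}.$$

*Proof* Apply (5) to the definitions of $x_{k+1}$, $u_k$ and $w_k$, taking $q=x_{k+1}$, $q=u_k$ and $q=x_k$, respectively:
$$\begin{aligned}
a_{k+1}&=\alpha_k\big[P(p,x_0)-P(x_{k+1},x_0)\big]+(1-\alpha_k)\big[P(p,u_k)-P(x_{k+1},u_k)\big],\\
P(p,u_k)&=\beta_{k,0}\big[P(p,w_k)-P(u_k,w_k)\big]+\sum_{i=1}^m\beta_{k,i}\big[P(p,T_iz_{k,i})-P(u_k,T_iz_{k,i})\big],\\
P(p,w_k)&=a_k+\tau_k(a_k-a_{k-1})+e_k,
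\end{aligned}$$
where $e_k=P(x_k,w_k)+\tau_kP(x_k,x_{k-1})\ge0$. By (3), $P(x_k,w_k)\le\tau_k^2\|\nabla g(x_k)-\nabla g(x_{k-1})\|^2/\eta$, so $e_k=o(\alpha_k)$ by (B3).

Combining the three identities with $P(p,T_iz_{k,i})\le P(p,z_{k,i})$ and (10), we obtain
$$a_{k+1}\le(1-\alpha_k)\big[a_k+\tau_k(a_k-a_{k-1})-R_k\big]+\alpha_k\big[P(p,x_0)-P(x_{k+1},x_0)\big]+e_k,$$
where
$$R_k=P(x_{k+1},u_k)+\beta_{k,0}P(u_k,w_k)+\sum_{i=1}^m\beta_{k,i}\Big[P(u_k,T_iz_{k,i})+\Big(1-\frac{\mu\lambda_k}{\lambda_{k+1}}\Big)\big(P(z_{k,i},y_{k,i})+P(y_{k,i},w_k)\big)\Big].$$
For large $k$, all coefficients in $(1-\alpha_k)R_k$ exceed a fixed $\kappa>0$, by (B1), (B2) and $\lambda_k/\lambda_{k+1}\to1$. Any two points of $S_k$ are joined by a chain of at most four of the pairs occurring in $R_k$. One of these pairs is therefore at distance at least $d_k/4$, and (2) gives $(1-\alpha_k)R_k\ge c\,d_k^2$ with $c=\kappa\eta/32$. □

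We can now prove the main result.

**Theorem 4.3** *Under Assumption 3.1, the function $P(\cdot,x_0)$ has a unique minimizer $\Pi_\Gamma(x_0)$ on $\Gamma$, and the sequence $\{x_k\}$ of Algorithm 3.2 converges strongly to it. In particular, this holds under the hypotheses of [8, Theorem 4.7], with the inertial rule (8).*

*Proof* The set $\Gamma$ is weakly sequentially closed, by Definition 2.1(ii) and Lemma 2.2. Since $\mathcal X$ is reflexive, $P(\cdot,x_0)$ attains its minimum on $\Gamma$. Let $p$ be any minimizer, and take $a_k$ and $b_k$ from Lemma 4.2.

We claim that $\limsup_kb_k\le0$. Otherwise there are $\varepsilon>0$ and a subsequence of indices along which
$$P(x_{k+1},x_0)+\frac{c\,d_k^2}{\alpha_k}\le P(p,x_0)-\varepsilon.\tag{11}$$
Both terms on the left are nonnegative. So, along this subsequence, $x_{k+1}$ is bounded and $d_k^2=O(\alpha_k)\to0$. Passing to a further subsequence, we have $x_{k+1}\rightharpoonup q$, and then all points of $S_k$ converge weakly to $q$.

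Since $\|z_{k,i}-T_iz_{k,i}\|\le d_k$, we get $q\in F(T_i)$. Since $\|w_k-z_{k,i}\|\le d_k$, (A1) and Lemma 4.1 give $\|v_{k,i}\|\to0$, so $0\in(N_i+M_i)q$ by (9) and Lemma 2.2. Thus $q\in\Gamma$. But (11) and weak lower semicontinuity give $P(q,x_0)\le P(p,x_0)-\varepsilon$, contrary to the choice of $p$. This proves the claim.

Lemma 2.3 now gives $P(p,x_k)\to0$, so $x_k\to p$ by (2). Every minimizer is thus the limit of $\{x_k\}$, and the minimizer is unique. □

**Remark 4.4** In a Hilbert space with $g=\frac12\|\cdot\|^2$, condition (A1) holds automatically, and (B3) becomes $\tau_k\|x_k-x_{k-1}\|^2=o(\alpha_k)$. The limit is then the metric projection of $x_0$ onto $\Gamma$.

## 5 Application

Let $\mathcal C\subset\mathcal X$ be nonempty, closed and convex, with Bregman projection $\Pi_{\mathcal C}$. Write
$$VI(\mathcal C,N_i)=\{x\in\mathcal C:\langle y-x,N_ix\rangle\ge0\text{ for all }y\in\mathcal C\}.$$
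As in [8, Sect. 5], the theorem applies to these variational inequalities.

**Corollary 5.1** *In Algorithm 3.2, take $y_{k,i}=\Pi_{\mathcal C}\nabla g^*(\nabla g(w_k)-\lambda_kN_iw_k)$. If Assumption 3.1 holds with $\Gamma=\bigcap_i\big(F(T_i)\cap VI(\mathcal C,N_i)\big)$, then $x_k\to\Pi_\Gamma(x_0)$ strongly.*

*Proof* Let each $M_i$ be the normal cone operator of $\mathcal C$, which is maximal monotone. Then $(N_i+M_i)^{-1}0=VI(\mathcal C,N_i)$, and the optimality condition for the projection gives $(\nabla g+\lambda M_i)^{-1}=\Pi_{\mathcal C}\nabla g^*$. Apply Theorem 4.3. □

## 6 An example

The gauge $\delta_r$ is defined in [8] for $g$, but some estimates there apply it to $g^*$. One may ask whether (8) could be used with the gauge $\delta_r^*$ of $g^*$ instead. The following example shows that the theorem would then be false.

**Example 6.1** Take $\mathcal X=\mathbb R^2$, $m=1$, $N_1=M_1=0$, $\beta_{k,0}=\frac14$ and $\tau=\frac12$. Then $z_{k,1}=w_k$. Define $g$ by
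$$g^*(s,t)=\frac{s^2}2+\phi(t),\qquad\phi(t)=\begin{cases}t^2,&t\ge0,\\t^4,&-1\le t\le0,\\2t^2-1,&t\le-1.\end{cases}$$
Since $\phi'$ is an increasing Lipschitz bijection of $\mathbb R$, the function $g$ is strongly convex and $C^1$. We describe points $x$, and the mapping $T$, in the coordinates $(s,t)=\nabla g(x)$. This change of coordinates is a homeomorphism fixing each point of $D=[0,1]\times\{0\}$, and
$$P((\sigma,0),x)=\tfrac12(s-\sigma)^2+\phi(t).\tag{12}$$
Let $\pi$ be the Euclidean projection onto $D$ in these coordinates.

For a large constant $K$, put $\alpha_k=1/(k+K)$, $h_k=\alpha_k^{1/3}$ and $\epsilon_k=\alpha_k^{5/4}$. Let $\tau_k=\alpha_k^3$ for odd $k$ and $\tau_k=\frac12$ for even $k$. Set $\xi_0=0$, write $\omega_k=\xi_k+\tau_k(\xi_k-\xi_{k-1})$, and define
$$\xi_k=(\tfrac12,-h_k),\qquad\xi_{k+1}=\tfrac14(1-\alpha_k)(\omega_k+3\pi\omega_k)\qquad(k\text{ odd}).$$
By induction, all $\xi_k$ lie in the unit ball. For odd $k$ we have, with absolute implied constants,
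$$\xi_{k+1}=(1-\alpha_k)\big(\tfrac12,-\tfrac14h_k\big)+O(\alpha_k^3),\qquad\omega_{k+1}=\big(\tfrac12-\tfrac34\alpha_k,\ \tfrac18(1+3\alpha_k)h_k\big)+O(\alpha_k^3).$$
So $\omega_2,\omega_4,\dots$ are distinct points of the half-plane $t>0$ converging to $(\frac12,0)$, while $\omega_1,\omega_3,\dots$ lie in $t<0$. Let $T=\pi$, except that
$$T\omega_{k+1}=\frac13\Big(\frac{4\xi_{k+2}}{1-\alpha_{k+1}}-\omega_{k+1}\Big)=\big(\tfrac12,-\tfrac{11}8h_k\big)+O(\alpha_k)\qquad(k\text{ odd}).$$

Then $F(T)=D$. For $\sigma\in[0,1]$, the projection $\pi$ does not increase (12), and at an exceptional point $T$ changes (12) by $-h_k^2/64+O(\alpha_k)<0$. The exceptional points are not fixed and accumulate only in $D$, so Definition 2.1(ii) also holds. Thus $T$ is relatively nonexpansive. By construction, $x_k=\nabla g^*(\xi_k)$ is generated by Algorithm 3.2.

Since $P(x_k,x_{k-1})=P_{g^*}(\xi_{k-1},\xi_k)$, the product $\tau_kP(x_k,x_{k-1})$ is $O(\alpha_k^3)$ for odd $k$ and $O(\alpha_k^2+h_k^4)$ for even $k$. In both cases it is at most $\epsilon_k$. Letting $\theta\to0$ in the definition of the gauge gives $\delta_r^*(\|\xi_k-\xi_{k-1}\|)\le P_{g^*}(\xi_{k-1},\xi_k)$ for $r\ge1$. Hence (8) holds with $\delta_r^*$ in place of $\delta_r$. Nevertheless $x_k\to(\frac12,0)$, whereas $\Pi_\Gamma(x_0)=x_0=0$.

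## 7 Conclusion

We derived the strong convergence theorem of [8] from the identity (4), one compactness argument and a scalar recursion. Boundedness is needed only along the subsequence in (11), where it is immediate. The proof does not use weak sequential continuity of $\nabla g$, and it covers every choice of inertial parameters $\tau_k\in[0,\tau]$, $\tau<1$, that satisfies (B3).
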